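\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\coh}{coh}

\begin{document}
\begin{center}
{\bf\LARGE In High Dimension, the Sliced-Wasserstein Distance\\[0.2cm] Is a Hyperbolic Energy Distance}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The known closed-form approximations of the sliced and generalized sliced Wasserstein distances replace each projected measure by a Gaussian. They retain only means and total variances, so the approximate sliced distance between any two isotropic measures is zero. We determine the term that they omit. For measures whose samples have nearly equal norms and are nearly orthogonal, we prove that the squared sliced $2$-Wasserstein distance is, after rescaling, the energy distance of the hyperbolic metric in the Klein ball. The error is a factor $1+o(1)$ and an additive term which, for isotropic log-concave measures, decays faster than every power of the dimension. For nearly orthogonal point clouds we obtain an elementary formula in the Gram matrix with vanishing relative error and no additive term. For arbitrary point clouds on a sphere we obtain a deterministic polynomial-time algorithm that matches the Monte Carlo error bound for any fixed number of projections. The formula extends to polynomial and wide neural network defining functions. We also give a deterministic approximation for the circular defining function, which had been left open.
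\end{abstract}

\section{Introduction}
The sliced Wasserstein (SW) distance~\cite{bonneel} compares two measures on $\R^d$ by averaging one-dimensional transport costs over all directions. The generalized sliced Wasserstein (GSW) distance~\cite{kolouri} does the same with non-linear defining functions. Each slice is solved by sorting, but the average over slices has no closed form in general. In high dimension it is estimated from random directions~\cite{nietert}, possibly with control variates~\cite{nguyenho} or randomly rotated designs~\cite{clement}.

\medskip\noindent
Nadjahi et al.~\cite{nadjahi} observed that high dimension can make sampling unnecessary. If independent samples have nearly equal norms and are nearly orthogonal, then most projections are close to one Gaussian law~\cite{sudakov,reeves}. This gives a deterministic approximation of SW, with additive error $\cO(d^{-1/8})$ for weakly dependent coordinates. Le et al.~\cite{le} carried the method over to polynomial defining functions and linear random networks. They left the circular defining function as an open problem.

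\medskip\noindent
The Gaussian limit discards the shape of a distribution. Once two measures have the same mean and total variance, the approximation returns zero whatever their true distance is. Sharper rates in the central limit theorem for projections, such as those of~\cite{bcg,hu}, bound this remaining distance from above but do not determine it. It is therefore natural to ask what SW measures in high dimension, and whether a deterministic formula can compute it with small \emph{relative} error.

\medskip\noindent
\textbf{Contribution.} We answer both questions under quantitative versions of the two geometric assumptions above.
\begin{enumerate}
\item We show that $d\cdot SW_2^2$ is asymptotically a quadratic form in $\mu-\nu$, namely the energy distance of hyperbolic space (Theorem~\ref{thm:main}). For isotropic log-concave measures, this determines $SW_2$ up to a factor $1+o(1)$ whenever it is at least some fixed negative power of $d$ (Corollary~\ref{cor:lc}).
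\item For nearly orthogonal point clouds the error is purely relative (Theorem~\ref{thm:cloud}). For unit vectors $x_1,\dots,x_n$ and $y_1,\dots,y_n$, the result reads
\[
d\cdot SW_2^2=(1+o(1))\Bigg[\frac{2(\log\log n+\gamma_{\rm E})}{n}+\frac{2}{n^2}\log\frac{\prod_{i,j}\|x_i-y_j\|^2}{\prod_{i\ne j}\|x_i-x_j\|\,\|y_i-y_j\|}\Bigg].
\]
\item For arbitrary point clouds on a sphere, we derandomize the Monte Carlo error bound (Theorem~\ref{thm:sphere}).
\item We derive approximations for polynomial, non-linear neural and circular defining functions (Theorems~\ref{thm:poly}, \ref{thm:neural} and~\ref{thm:circ}).
\end{enumerate}
Several ingredients are classical. Linearizing $W_2$ to a negative Sobolev norm is standard~\cite{peyre,ast}, and Park and Slep\v{c}ev~\cite{park} compare SW with such a norm, up to constants, for regular densities in fixed dimension. Our proof follows the pattern of Bahadur's representation of sample quantiles~\cite{bahadur} and uses the Hermite expansion of an empirical process, as in~\cite{dehling}. The case of exactly orthonormal points is the $W_2$ problem for independent Gaussian samples~\cite{delbarrio,bobkovledoux,berthet}. Kernel formulas for $L^2$ distances between projected distribution functions are used in~\cite{bcg,hu} to estimate the distance to a Gaussian. What we add is a two-sided linearization with constant one for the difference of two randomly projected measures. It requires no densities, and it remains accurate when the two projections are much closer to each other than to the Gaussian.

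\medskip\noindent
\textbf{Organization.} Section~\ref{sec:back} recalls the distances involved. Section~\ref{sec:linear} states the results for linear projections and proves the main theorem. Sections~\ref{sec:poly} and~\ref{sec:neural} treat polynomial and neural defining functions, and Section~\ref{sec:conc} discusses limitations. Appendix~\ref{app:proofs} contains the remaining proofs, and Appendix~\ref{app:circ} treats the circular case.

\medskip\noindent
\textbf{Notation.} We write $\hat x=x/\|x\|$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\gamma_{\rm E}$ is Euler's constant. Throughout, $\theta\sim\mathcal N(0,\mathbf I_d)$, $\theta^*(x)=\ip{\theta}{x}$, and $f_\sharp\mu$ is the push-forward of $\mu$ by $f$. The constants $c,C>0$ and those in $\cO(\cdot)$ are universal. In particular, they do not depend on the dimension. ``Large'' means larger than a universal constant.

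\section{Backgrounds}\label{sec:back}
\subsection{Wasserstein Distance and Gaussian Projections}
For a probability measure $\mu$ on $\R^d$ with finite second moment, let
\[
F_\mu(t)=\mu\{x:\ip{\theta}{x}\le t\},\qquad Q_\mu(u)=\inf\{t:F_\mu(t)\ge u\}.
\]
These functions are random, and $W_p^p(\theta^*_\sharp\mu,\theta^*_\sharp\nu)=\int_0^1|Q_\mu-Q_\nu|^p\,du$.

Let $H_k(s)=\E(s+iZ)^k$, with $Z\sim\mathcal N(0,1)$, be the Hermite polynomials, and put $h_k=H_k/\sqrt{k!}$. Then $\E[h_k(\ip{\theta}{\hat x})h_l(\ip{\theta}{\hat y})]=\one_{k=l}\ip{\hat x}{\hat y}^k$. If $\mu(\{0\})=0$, we have the orthogonal expansion
\begin{equation}\label{eq:chaos}
F_\mu(t)=\sum_{k\ge0}\int c_k\Big(\frac{t}{\|x\|}\Big)h_k(\ip{\theta}{\hat x})\,d\mu(x),\qquad c_0=\Phi,\quad c_k=-\frac{h_{k-1}\varphi}{\sqrt k}.
\end{equation}
We use three standard inequalities~\cite{janson,ledoux}. \emph{Hypercontractivity} says that a polynomial $P(\theta)$ of degree $k$ satisfies $\|P\|_{L^p}\le p^{k/2}\|P\|_{L^2}$ for $p\ge2$. \emph{Concentration} says that a $B$-Lipschitz function of $\theta$ differs from its median by more than $r$ with probability at most $2e^{-r^2/(2B^2)}$. The \emph{Poincar\'e inequality} is $\Var f(\theta)\le\E\|\nabla f(\theta)\|^2$.

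\subsection{Sliced-Wasserstein Distance and Its Fast Approximation}
It is convenient to use the dimension-free normalization
\[
S(\mu,\nu):=\big(\E\,W_2^2(\theta^*_\sharp\mu,\theta^*_\sharp\nu)\big)^{1/2}=\sqrt d\;SW_2(\mu,\nu).
\]
This is a metric, and $S\le W_2$. The next identity isolates the term that earlier approximations omit.

\begin{proposition}\label{prop:reduce}
For $X\sim\mu$, let $m_\mu=\E X$ and $\sigma_\mu^2=\E\|X-m_\mu\|^2>0$, and let $\mu^\circ$ be the law of $(X-m_\mu)/\sigma_\mu$. With the same notation for $\nu$,
\[
S^2(\mu,\nu)=\|m_\mu-m_\nu\|^2+(\sigma_\mu-\sigma_\nu)^2+\sigma_\mu\sigma_\nu\,S^2(\mu^\circ,\nu^\circ).
\]
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
We have $Q_\mu=\ip{\theta}{m_\mu}+\sigma_\mu Q_{\mu^\circ}$, where $\int_0^1Q_{\mu^\circ}=0$ and $\E\int_0^1Q_{\mu^\circ}^2=1$. Expand the square.
\end{proof}
\noindent
The approximation of~\cite{nadjahi} consists of the first two terms. We study the third, so we may restrict attention to measures of a common scale.

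\subsection{Generalized Sliced-Wasserstein Distance}
For a defining function $g(x,\vartheta)$ with parameter $\vartheta\in\R^q$, we follow the convention of~\cite{le}:
\[
GSW_2^2(\mu,\nu):=\E\,W_2^2\big(g(\cdot,\vartheta)_\sharp\mu,\,g(\cdot,\vartheta)_\sharp\nu\big),\qquad\vartheta\sim\mathcal N(0,q^{-1}\mathbf I_q).
\]
If $g(x,\vartheta)=\ip{\vartheta}{f(x)}$ for a feature map $f$, then
\begin{equation}\label{eq:feature}
q\cdot GSW_2^2(\mu,\nu)=S^2(f_\sharp\mu,f_\sharp\nu).
\end{equation}

\subsection{Hyperbolic Energy Distance}
The Klein model of hyperbolic space is the open unit ball with the metric
\[
d_{\mathbb H}(x,y)=\operatorname{arccosh}\frac{1-\ip xy}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.
\]
Its geodesics are straight segments. A tangent vector $v$ at $z$ has squared length $|v|_z^2=\frac{\|v\|^2}{1-\|z\|^2}+\frac{\ip zv^2}{(1-\|z\|^2)^2}$.

\begin{definition}[Energy distances]
For $0<T\le\infty$, let
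\begin{align*}
\Delta_T(x,y)&:=\frac12\int_{-T}^T\PP\big(t\text{ lies between }\ip\theta x\text{ and }\ip\theta y\big)\frac{dt}{\varphi(t)},\\
\cE_T(\mu,\nu)&:=2\iint\Delta_T\,d\mu\,d\nu-\iint\Delta_T\,d\mu\,d\mu-\iint\Delta_T\,d\nu\,d\nu.
\end{align*}
When $T=\infty$, we require $\mu$ and $\nu$ to have compact support in the open unit ball.
\end{definition}

\begin{proposition}\label{prop:energy}
(i) $\cE_T(\mu,\nu)=\E\int_{-T}^T(F_\mu-F_\nu)^2/\varphi\,dt$.

\noindent(ii) $\Delta_\infty=d_{\mathbb H}$ on the open unit ball.

\noindent(iii) If $\mu,\nu$ are supported on the unit sphere, $T<\infty$ and $w_k=\int_{-T}^Th_{k-1}^2\varphi$, then
\[
\cE_T(\mu,\nu)=\sum_{k\ge1}\frac{w_k}{k}\Big\|\int x^{\otimes k}d(\mu-\nu)\Big\|^2=\iint\kappa_T(\ip xy)\,d(\mu-\nu)^{\otimes2},
\]
where $\kappa_T(\rho)=\int_0^\rho\big[2\Phi\big(T\sqrt{(1-r)/(1+r)}\big)-1\big]\frac{dr}{1-r}$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:energy}]
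(i) With $\chi_x=\one\{\ip\theta x\le t\}$, we have $-\frac12\iint(\chi_x-\chi_y)^2d(\mu-\nu)^{\otimes2}=(F_\mu(t)-F_\nu(t))^2$.

(ii) Put $v=y-x$ and $z_s=x+sv$. Then $\Delta_\infty(x,y)=\frac12\int_0^1\E\big[|\ip\theta v|/\varphi(\ip\theta{z_s})\big]ds$. Weighting the law of $\theta$ by $e^{\ip\theta z^2/2}$ gives $(1-\|z\|^2)^{-1/2}$ times $\mathcal N(0,(\mathbf I-zz^\top)^{-1})$. Hence
\[
\frac12\,\E\frac{|\ip\theta v|}{\varphi(\ip\theta z)}=\Big(\frac{v^\top(\mathbf I-zz^\top)^{-1}v}{1-\|z\|^2}\Big)^{1/2}=|v|_z .
\]

(iii) The first equality follows from (i) and~\eqref{eq:chaos}. For the second, integrate Mehler's formula $\sum_{k\ge0}r^kh_k(t)^2=(1-r^2)^{-1/2}e^{rt^2/(1+r)}$ against $\varphi$ on $[-T,T]$. This gives $\sum_{k\ge1}w_kr^{k-1}=\kappa_T'(r)$.
\end{proof}
\noindent
Part (ii) is a Gaussian form of the hyperbolic Crofton formula~\cite{robertson}. By a theorem of Lyons~\cite{lyons}, $\cE_\infty(\mu,\nu)=0$ only if $\mu=\nu$. The kernel $\kappa_T(\rho)$ is a truncation of the logarithmic kernel $-\log(1-\rho)$.

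\section{Linear Defining Function}\label{sec:linear}
We first make the two geometric assumptions precise.

\begin{definition}[Incoherent measure]\label{def:inc}
A probability measure $\mu$ is $(\eta,\delta)$-incoherent if it is supported in the shell $\{1-\eta\le\|x\|^2\le1\}$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $\mu\{y:|\ip{\hat x}{\hat y}|>\eta\}\le\delta$ for $\mu$-almost every $x$;
\item[(b)] $\|\int\hat x\hat x^\top d\mu\|_{\rm op}\le\delta$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $L$ be large, $\delta=e^{-L}$, $T=\sqrt{2L}$ and $0\le\eta\le L^{-16}$. Let $\mu$ and $\nu$ be $(\eta,\delta)$-incoherent.
\begin{itemize}
\item[(i)] We have
\[
\Big|S(\mu,\nu)-\sqrt{\cE_T(\mu,\nu)}\Big|\le CL\sqrt\eta\,\sqrt{\cE_T(\mu,\nu)}+C\sqrt{\frac{\delta\log L}{L}}.
\]
\item[(ii)] If both measures satisfy (a) and are supported in $\{\|x\|^2\le1-a\}$ with $0<a\le\eta$, then
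\[
\Big|S(\mu,\nu)-\sqrt{\cE_\infty(\mu,\nu)}\Big|\le CL\sqrt\eta\,\sqrt{\cE_\infty(\mu,\nu)}+C\sqrt{\delta\log(1/a)}.
\]
\end{itemize}
\end{theorem}
\noindent
The typical overlap $\eta$ enters only the relative error. The additive error is governed by the probability $\delta$ of an atypical overlap, which can be far smaller. No relation between $\mu$ and $\nu$ is assumed.

\begin{corollary}\label{cor:lc}
Let $d$ be large and $\eta=d^{-1/8}$. Put $\pi(x)=r(x)\hat x$, where $r(x)^2$ is the point of $[1-\eta,1-\eta/2]$ closest to $(1-3\eta/4)\|x\|^2/d$. For all centered log-concave $\mu,\nu$ on $\R^d$ with identity covariance,
\[
SW_2(\mu,\nu)=\big(1+\cO(d^{-1/20})\big)\sqrt{\cE_\infty(\pi_\sharp\mu,\pi_\sharp\nu)}+\cO\big(\exp(-d^{1/128}/3)\big).
\]
\end{corollary}

Next, let $\mu_n$ and $\nu_n$ be the uniform measures on $z_1,\dots,z_n$ and on $z_{n+1},\dots,z_{2n}$. Set $s_i=1$ for $i\le n$ and $s_i=-1$ for $i>n$. For a nonzero positive semidefinite $2n\times2n$ matrix $\Gamma$, put $R^2=\max_i\Gamma_{ii}$, $\rho_{ij}=\Gamma_{ij}/R^2$ and $\coh(\Gamma)=\max_{i,j}|\rho_{ij}-\one_{i=j}|$. Define
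\begin{align*}
\Lambda_{ij}&:=\log\Big(1-\rho_{ij}+\sqrt{(1-\rho_{ij})^2-(1-\rho_{ii})(1-\rho_{jj})}\Big),\\
\widehat\cE(\Gamma)&:=R^2\Big[\frac{2(\log\log n+\gamma_{\rm E})}{n}-\frac1{n^2}\sum_{i\ne j}s_is_j\Lambda_{ij}\Big],\qquad\varepsilon_n:=\sqrt{\frac{\log\log n}{\log n}}.
\end{align*}

\begin{theorem}\label{thm:cloud}
Let $n$ be large and $\Gamma=(\ip{z_i}{z_j})_{i,j}$. If $\coh(\Gamma)\le\frac12(\log n)^{-16}$, then
\[
d\cdot SW_2^2(\mu_n,\nu_n)=(1+\cO(\varepsilon_n))\,\widehat\cE(\Gamma).
\]
\end{theorem}

\begin{remark}
The formula costs $\cO(n^2d)$ operations. By~\eqref{eq:lc} below and a union bound, its hypothesis holds with probability tending to one for independent samples from isotropic log-concave measures, provided that $d\to\infty$ and $\log n\le d^{1/130}$. For orthonormal points, $\widehat\cE=\frac2n(\log\log n+\gamma_{\rm E}+\log2)$. This agrees with the rate $2\log\log n/n$ for two independent Gaussian samples~\cite{berthet}.
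\end{remark}

For measures on the unit sphere, condition (b) holds with $\eta=0$ and with $\delta$ equal to
\begin{equation}\label{eq:lambda}
\lambda:=\max\Big\{\Big\|\int xx^\top d\mu\Big\|_{\rm op},\Big\|\int xx^\top d\nu\Big\|_{\rm op}\Big\}.
\end{equation}
This parameter also controls Monte Carlo (cf.~\cite{nietert}). The square root of the mean of $N$ sampled values of $W_2^2$ is a $2\sqrt{\lambda/N}$-Lipschitz function of the directions. By the Poincar\'e inequality, it estimates $S$ with root mean square error at most $\sqrt{8\lambda/N}$.

\begin{theorem}\label{thm:sphere}
(i) For all $\mu,\nu$ on the unit sphere such that $L=\log(1/\lambda)$ is large,
\[
\Big|S(\mu,\nu)-\Big(\iint\kappa_{\sqrt{2L}}(\ip xy)\,d(\mu-\nu)^{\otimes2}\Big)^{1/2}\Big|\le C\sqrt{\frac{\lambda\log L}{L}}.
\]
(ii) For each $\varepsilon>0$, there is a deterministic algorithm that computes $S$ within $\varepsilon\sqrt\lambda$ for any two $n$-point clouds on the unit sphere of $\R^d$. It uses $C_\varepsilon\,\mathrm{poly}(n,d)$ arithmetic operations, where $C_\varepsilon$ depends only on $\varepsilon$.
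\end{theorem}

\noindent
Corollary~\ref{cor:lc} and Theorems~\ref{thm:cloud} and~\ref{thm:sphere} are derived in Appendix~\ref{app:proofs}. To prove Theorem~\ref{thm:main}, we split each projected distribution function into two parts. The part of low degree in $\theta$ has a derivative uniformly close to $\varphi$, so it can be inverted with relative error. The remainder may jump, but its variance is of order $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the largest integer $k\ge0$ with $\eta^k\ge\delta$, where $0^0=1$. Note that $K\le L$. For $\xi\in\{\mu,\nu\}$, let $\tF_\xi$ be the sum of the terms $k\le K$ in~\eqref{eq:chaos}, and let $D_\xi=F_\xi-\tF_\xi$. With a large constant $C_0$, set
\[
\epsilon=C_0L\sqrt\eta,\qquad\ell=L^{-4},\qquad T_0=\sqrt{2L-28\log L},\qquad\beta^2=\frac{\delta\log L}{L}.
\]
Thus $\epsilon\le C_0L^{-7}$ and $e^{-T_0^2/2}=\delta L^{14}$. Put $\omega_\xi(t)=\sup_{|s-t|\le6\ell}|D_\xi(s)-D_\xi(t)|$. We repeatedly use
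\begin{equation}\label{eq:phi}
\varphi(s)=(1+\cO(T|s-t|))\varphi(t)\qquad\text{for }|t|\le2T,\ |s-t|\le3/T.
\end{equation}
Lemmas~\ref{lem:smooth}--\ref{lem:tail} are stated after this proof. Let $\Omega$ be the intersection of the events $\Omega_1$ and $\Omega_2$ in Lemmas~\ref{lem:smooth} and~\ref{lem:loc}, for both measures. Then $\PP(\Omega^c)\le4\delta^4$.

\medskip\noindent
\textbf{Inverting the smooth parts:} Work on $\Omega$, fix $|t|\le T_0$, and put $u=u(t)=\tF_\mu(t)$ and $t_\mu=t$. By Lemma~\ref{lem:smooth}(ii) and~\eqref{eq:phi}, there are $t'$ and $t_\nu$ within $C\epsilon/T\le\ell$ of $t$ such that $u=\Phi(t')=\tF_\nu(t_\nu)$. Between $t$ and $t_\nu$ we have $\tF_\nu'=(1+\cO(\epsilon))\varphi(t)$. Therefore
\begin{equation}\label{eq:smooth}
\varphi(t)(t_\nu-t_\mu)=(1+\cO(\epsilon))\big(\tF_\mu(t)-\tF_\nu(t)\big).
\end{equation}

\noindent
\textbf{Adding the remainders:} Let $s=Q_\xi(u)$. Lemma~\ref{lem:loc}, applied at $t'$, gives $|s-t|\le5\ell$. Since $F_\xi(s-)\le u\le F_\xi(s)$, the number $\tF_\xi(t_\xi)-\tF_\xi(s)=u-\tF_\xi(s)$ lies between $D_\xi(s-)$ and $D_\xi(s)$. It is thus within $\omega_\xi(t)$ of $D_\xi(t)$. Between $s$ and $t_\xi$ we have $\tF_\xi'=(1+\cO(\ell T))\varphi(t)$, so
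\[
\varphi(t)\big(t_\xi-Q_\xi(u)\big)=D_\xi(t)+\cO\big(\ell T|D_\xi(t)|+\omega_\xi(t)\big).
\]
Combining this for $\xi=\mu,\nu$ with~\eqref{eq:smooth}, we obtain
\begin{equation}\label{eq:bahadur}
\varphi(t)\,(Q_\nu-Q_\mu)(u(t))=F_\mu(t)-F_\nu(t)+r(t),
\end{equation}
where $|r|\le C\epsilon|\tF_\mu-\tF_\nu|+C\sum_\xi(\ell T|D_\xi|+\omega_\xi)$.

\medskip\noindent
\textbf{Bounding $r$:} Write $\|f\|_*^2=\E[\one_\Omega\int_{-T_0}^{T_0}f^2/\varphi\,dt]$. Orthogonality in~\eqref{eq:chaos} gives $\E(\tF_\mu-\tF_\nu)^2\le\E(F_\mu-F_\nu)^2$ at each $t$. By Proposition~\ref{prop:energy}(i) and Lemma~\ref{lem:rough},
\[
\|r\|_*\le C\epsilon\sqrt{\cE_T}+C\ell T\sqrt{\delta\log L}+C\sqrt{TL^2\ell\delta}\le C\epsilon\sqrt{\cE_T}+C\beta .
\]

\noindent
\textbf{Integrating:} The fourth moment of $W_2(\theta^*_\sharp\mu,\theta^*_\sharp\nu)$ is at most $C$, so $\Omega^c$ contributes at most $C\delta^2$ to $S^2$. On $\Omega$, every level outside $[u(-T_0),u(T_0)]$ equals $\Phi(t)$ for some $|t|\ge T_0-1/T$. By Lemma~\ref{lem:tail}(ii), these levels contribute at most $C\beta^2$. For the other levels, substitute $u=u(t)$, so that $du=(1+\cO(\epsilon))\varphi(t)dt$. Then~\eqref{eq:bahadur} yields
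\[
S(\mu,\nu)=(1+\cO(\epsilon))\,\|F_\mu-F_\nu+r\|_*+\cO(\beta).
\]
Finally, Lemma~\ref{lem:tail}(i) gives
\[
0\le\cE_T-\|F_\mu-F_\nu\|_*^2\le C\beta^2+\PP(\Omega^c)\frac{2T}{\varphi(T)}\le C\beta^2 .
\]
The last three displays prove (i).

\medskip\noindent
\textbf{Removing the truncation:} Suppose that $\|x\|,\|y\|\le1$ and $|\ip{\hat x}{\hat y}|\le\eta$. Then $\ip\theta{x+y}$ has variance at most $2+2\eta$, so
\begin{equation}\label{eq:joint}
\int_T^\infty\PP\big(\ip\theta x>t,\ \ip\theta y>t\big)\frac{dt}{\varphi(t)}\le\int_T^\infty e^{-(1/2-\eta)t^2}\frac{dt}t\le\frac{C\delta}{L}.
\end{equation}
Under (a), the other pairs have $\xi\otimes\xi$-measure at most $\delta$. For these we bound the probability by $\Phi(-t/\sqrt{1-a})$, and get
\[
\int_T^\infty\frac{\E(1-F_\xi)^2}{\varphi}\,dt\le\frac{C\delta}L+\delta\int_T^\infty e^{-at^2/2}\frac{dt}t\le C\delta\log(1/a).
\]
The left tail is symmetric. Hence $0\le\cE_\infty-\cE_T\le C\delta\log(1/a)$, and (ii) follows from (i).
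\end{proof}

In the following lemmas, $\mu$ is as in Theorem~\ref{thm:main}. We keep the notation of the proof and drop the subscript $\mu$.

\begin{lemma}\label{lem:smooth}
(i) For $|t|\le2T$, $\E(\tF(t)-\Phi(t))^2\le C\eta L\varphi(t)^2$.

\noindent(ii) On an event $\Omega_1$ of probability at least $1-\delta^4$, we have $|\tF-\Phi|\le\epsilon\varphi/T$ and $|\tF'-\varphi|\le\epsilon\varphi$ throughout $[-2T,2T]$.
\end{lemma}

\begin{lemma}\label{lem:rough}
For $|t|\le T$, we have $\E D(t)^2\le C\delta\varphi(t)/(1+|t|)$ and $\E[\one_{\Omega_1}\omega(t)^2]\le CL^2\ell\delta\varphi(t)$.
\end{lemma}

\begin{lemma}\label{lem:loc}
On an event $\Omega_2$ of probability at least $1-\delta^4$, we have $|Q(\Phi(t))-t|\le4\ell$ for all $|t|\le T_0+1/T$.
\end{lemma}

\begin{lemma}\label{lem:tail}
(i) $\int_{T_0-2/T\le|t|\le T}\E(F-\Phi)^2/\varphi\,dt\le C\beta^2$.

\noindent(ii) $\E\big[\one_{\Omega_2}\int_{|t|\ge T_0-1/T}(Q(\Phi(t))-t)^2\varphi(t)\,dt\big]\le C\beta^2$.
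\end{lemma}
\noindent
These lemmas are proved in Appendices~\ref{app:smooth}--\ref{app:tail}.

\section{Polynomial Defining Function}\label{sec:poly}
The constants in Section~\ref{sec:linear} do not depend on the dimension, so~\eqref{eq:feature} lets us work in any feature space. We only need the Gram matrix of the features.

\begin{definition}[Polynomial defining function]
For a degree $m\ge1$, let $g_{\sf poly}(x,\vartheta)=\sum_{|\alpha|=m}\vartheta_\alpha x^\alpha$, where $\vartheta\in\R^q$ and $q=\binom{m+d-1}{m}$. The Gram matrix of the features is $\Gamma^{\sf poly}_{ij}=\sum_{|\alpha|=m}z_i^\alpha z_j^\alpha$.
\end{definition}
\noindent
The entry $\Gamma^{\sf poly}_{ij}$ is the coefficient of $s^m$ in $\prod_{l=1}^d(1-sz_{il}z_{jl})^{-1}$. It takes $\cO(md)$ operations to compute, and the $q$ features are never formed.

\begin{theorem}\label{thm:poly}
Let $n$ be large and $\eta=(\log n)^{-16}/(8\,m!)$. Suppose that the Gram matrix $\Gamma$ of $z_1,\dots,z_{2n}$ has $\coh(\Gamma)\le\eta$, and that $\max_i\|z_i\|_\infty^2\le\eta\max_i\|z_i\|^2$. Then
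\[
\mathsf{poly}\text{-}GSW_2^2(\mu_n,\nu_n)=(1+\cO(\varepsilon_n))\,q^{-1}\widehat\cE(\Gamma^{\sf poly}).
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By homogeneity, assume $\max_i\|z_i\|=1$. Fix $i,j$ and put $p_k=\sum_l(z_{il}z_{jl})^k$. Then $|p_1|\le1$, and $|p_k|\le p_2^{k/2}\le\eta$ for $k\ge2$. The expansion of the complete homogeneous symmetric polynomial in power sums is
\[
m!\,\Gamma^{\sf poly}_{ij}=\sum_{\pi\in\mathfrak S_m}\ \prod_{\text{cycles }c\text{ of }\pi}p_{|c|}.
\]
The identity permutation contributes $p_1^m$, which is within $m\eta$ of $\one_{i=j}$. Every other term has absolute value at most $\eta$. Thus $m!\,\Gamma^{\sf poly}$ is entrywise within $2\,m!\,\eta$ of the identity matrix, and $\coh(\Gamma^{\sf poly})\le4\,m!\,\eta$. Apply Theorem~\ref{thm:cloud} and~\eqref{eq:feature}.
\end{proof}

\section{Neural Network Type Function}\label{sec:neural}
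The networks in~\cite{le} are products of random matrices. We allow non-linear activations, including the normalized ReLU.

\begin{definition}[Neural network type defining function]
Let $\psi:\R\to\R$ be Lipschitz and non-constant, with $\int\psi^2\varphi=1$. Put $f_0(x)=x$ and $f_l(x)=q^{-1/2}\psi(\Theta^{(l)}f_{l-1}(x))\in\R^q$ for $1\le l\le J$. Here $\psi$ acts coordinatewise, and all matrix entries are independent standard Gaussians. Conditionally on these matrices, set $g_{\sf neural}(x,\vartheta)=\ip{\vartheta}{f_J(x)}$.
\end{definition}
\noindent
Let $\mathsf k(\rho)=\sum_{k\ge0}(\int\psi h_k\varphi)^2\rho^k$ be the dual activation~\cite{daniely}, and let $\mathsf k_J$ be its $J$-fold composition. Put $\Gamma^{\sf neural}_{ij}=\mathsf k_J(\ip{z_i}{z_j})-\mathsf k_J(0)$.

\begin{theorem}\label{thm:neural}
Let $n$ be large, and let $z_1,\dots,z_{2n}$ be unit vectors with $|\ip{z_i}{z_j}|\le\frac12(\log n)^{-16}$ for $i\ne j$. As $q\to\infty$, the quantity $q\cdot\mathsf{neural}\text{-}GSW_2^2(\mu_n,\nu_n)$ converges in probability to a constant. This constant equals $(1+\cO(\varepsilon_n))\,\widehat\cE(\Gamma^{\sf neural})$, uniformly in the depth $J$ and the activation $\psi$.
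\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:neural}]
The law of large numbers and induction on the layer give $\ip{f_J(z_i)}{f_J(z_j)}\to\mathsf k_J(\ip{z_i}{z_j})$ in probability. For point clouds, $S$ is a continuous function of the Gram matrix, since that matrix is the covariance of the projected points. This proves convergence.

We can write $\mathsf k_J(\rho)=\sum_kb_k\rho^k$ with $b_k\ge0$, $\sum_kb_k=1$ and $b_0<1$. The term $b_0$ adds one common Gaussian shift to all projected points, which does not change $W_2$. Hence the limit is the value of $S^2$ for the Gram matrix $\Gamma^{\sf neural}$. Its diagonal entries equal $1-b_0$, and $|\Gamma^{\sf neural}_{ij}|\le(1-b_0)|\ip{z_i}{z_j}|$. Theorem~\ref{thm:cloud} applies.
\end{proof}

\section{Conclusion}\label{sec:conc}
For incoherent measures, the sliced Wasserstein distance is asymptotically a kernel distance. The kernel is given by the hyperbolic metric inside the ball and by a truncated logarithm on the sphere. Polynomial and neural slicing change only the Gram matrix to which the formula is applied.

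The results are asymptotic in nature. We have not optimized the constants or the exponent $16$, and we report no numerical experiments. The formulas take time quadratic in $n$, so we do not claim that they are faster than a few random projections. Measures whose norms do not concentrate, and orders $p\ne2$, are not covered.

\appendix
\begin{center}
\bigskip\textbf{\Large Supplementary Materials}
\end{center}

\section{Missing Proofs}\label{app:proofs}
The four lemmas use conditions (a) and (b) only through the following inequality. For $k\ge1$ and $w\in L^2(\mu)$,
\begin{equation}\label{eq:inc}
\E\Big(\int w\,h_k(\ip\theta{\hat x})\,d\mu\Big)^2=\Big\|\int w\,\hat x^{\otimes k}d\mu\Big\|^2\le\eta^k\|w\|_{L^1(\mu)}^2+\delta\|w\|_{L^2(\mu)}^2 .
\end{equation}
Under (a), write the middle term as $\iint w(x)w(y)\ip{\hat x}{\hat y}^kd\mu\,d\mu$. Pairs with $|\ip{\hat x}{\hat y}|\le\eta$ give the first term on the right. For the other pairs, use $|w(x)w(y)|\le(w(x)^2+w(y)^2)/2$. Under (b), we have $\|\int f\hat x\,d\mu\|^2\le\delta\int f^2d\mu$ for every $f$. Apply this to $f=w\hat x_{i_1}\cdots\hat x_{i_{k-1}}$ and sum over the indices.

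\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Let $|t|\le2T$, $j\in\{0,1,2\}$ and $b=1/\|x\|\in[1,1+\eta]$. The definition of $H_n$ gives $|H_n(s)|\le(|s|+\sqrt n)^n$. For $1\le k\le K\le L$, it follows that
\[
|\partial_t^jc_k(bt)|=\frac{b^j}{\sqrt{k!}}|H_{k-1+j}(bt)|\varphi(bt)\le2(4T)^{k-1+j}\varphi(t).
\]
For $k=0$, differentiation in $b$ gives $|\partial_t^j(\Phi(bt)-\Phi(t))|\le C\eta T^{j+1}\varphi(t)$. Put $U=\tF-\Phi$. Since $\delta\le\eta^k$ for $k\le K$, inequality~\eqref{eq:inc} and hypercontractivity with $p=L$ yield
\begin{equation}\label{eq:moments}
\big(\E|U^{(j)}(t)|^L\big)^{1/L}\le CT^{j-1}\varphi(t)\Big(\eta T^2+\sum_{k\ge1}(4T\sqrt{\eta L})^k\Big)\le CL\sqrt\eta\,T^{j-1}\varphi(t).
\end{equation}
Taking $j=0$ proves (i).

Cover $[-2T,2T]$ by $\cO(L)$ subintervals $I$ of length $1/T$. On each of them, $\varphi$ varies by a bounded factor and
\[
\sup_I|U^{(j)}|\le T\int_I|U^{(j)}|+\int_I|U^{(j+1)}|,\qquad j=0,1.
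\]
By~\eqref{eq:moments} and Minkowski's inequality, the $L$-th moment of $\sup_I|U^{(j)}|/\varphi$ is at most $(CL\sqrt\eta\,T^{j-1})^L$. If $C_0\ge e^5C$, Markov's inequality shows that this supremum exceeds $\epsilon T^{j-1}$ with probability at most $\delta^5$. A union bound proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem:rough}}
For $I=(s,t]$ with $s\ge-\infty$, put $D(I)=D(t)-D(s)$ and $v_k(x)=c_k(t/\|x\|)-c_k(s/\|x\|)$. For $k>K$ we have $\eta^k<\delta$. By~\eqref{eq:inc} and Parseval's identity,
\begin{equation}\label{eq:incr}
\E D(I)^2\le2\delta\sum_{k>K}\int v_k^2\,d\mu\le2\delta\int\Var\big(\one_I(\ip\theta x)\big)\,d\mu(x).
\end{equation}
For $I=(-\infty,t]$, this is at most $2\delta\Phi(-|t|)$, which gives the first bound.

Bisect $[t-6\ell,t+6\ell]$ repeatedly for $N=\lceil L/\log2\rceil$ generations, and let $t_0<\dots<t_{2^N}$ be the resulting grid. The density of $\ip\theta x$ is at most $2\varphi$. By~\eqref{eq:incr}, the sum of $\E D(I)^2$ over the intervals of one generation is at most $C\delta\ell\varphi(t)$. Each $(t_0,t_i]$ is a disjoint union of at most $N+1$ dyadic intervals. As in the Rademacher--Menshov inequality, Cauchy--Schwarz gives
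\[
\E\max_i(D(t_i)-D(t_0))^2\le C(N+1)^2\delta\ell\varphi(t).
\]
On $\Omega_1$, the function $\tF$ varies by at most $C\ell\delta\varphi(t)$ on each $[t_i,t_{i+1}]$. Since $F$ is monotone, every $s$ in that interval satisfies
\[
D(t_i)-C\ell\delta\varphi(t)\le D(s)\le D(t_{i+1})+C\ell\delta\varphi(t).
\]
The second bound follows.\qed

\subsection{Proof of Lemma~\ref{lem:loc}}
Lemmas~\ref{lem:smooth} and~\ref{lem:rough} give
\begin{equation}\label{eq:second}
\E(F(s)-\Phi(s))^2\le C\eta L\varphi(s)^2+\frac{C\delta\varphi(s)}{1+|s|},\qquad|s|\le T.
\end{equation}
Fix $t\in\ell\mathbb Z$ with $|t|\le T_0+2/T$. Then $\varphi\ge c\delta L^{14}$ on $[t-\ell,t+2\ell]$. Define
\[
p=\Phi(t+\ell)-\Phi(t)\ge c\delta L^{10},\qquad A_t(\theta)=\frac1p\int_{\Phi(t)}^{\Phi(t+\ell)}Q(u)\,du .
\]

\noindent\textbf{Lipschitz constant of $A_t$:} We claim that it is at most
\[
B:=\sup\Big\{\Big\|\int wx\,d\mu\Big\|:0\le w\le1/p,\ \int w\,d\mu=1\Big\}.
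\]
For any finitely supported measure, $A_t$ is continuous, and it is linear on each cone where the order of the projected atoms is fixed. Its gradient there is $\int wx\,d\mu$ with $w$ as above, so the claim holds. In general, replace $X\sim\mu$ by its conditional expectations on an increasing, generating sequence of finite partitions. This does not increase $B$, and the corresponding functions converge pointwise to $A_t$. The claim follows. By~\eqref{eq:inc} with $k=1$, we have $B^2\le\eta+\delta/p\le CL^{-10}$.

\medskip\noindent\textbf{Median of $A_t$:} At $s=t-\ell$ and $s=t+2\ell$, the right side of~\eqref{eq:second} is at most $CL^{-14}\varphi(s)^2$. By Chebyshev's inequality, with probability at least $1-CL^{-6}$ we have $F(t-\ell)<\Phi(t)$ and $F(t+2\ell)\ge\Phi(t+\ell)$. In that case $A_t\in[t-\ell,t+2\ell]$. Hence the median lies in this interval.

\medskip\noindent
Concentration now gives $t-2\ell\le A_t\le t+3\ell$, except with probability $2e^{-cL^2}$. Let $\Omega_2$ be the event that this holds at all $\cO(L^5)$ grid points. Then $\PP(\Omega_2^c)\le\delta^4$. If $s\in[t,t+\ell]$ for a grid point $t$, monotonicity gives $A_{t-\ell}\le Q(\Phi(s))\le A_{t+\ell}$. On $\Omega_2$, this proves $|Q(\Phi(s))-s|\le4\ell$ for $|s|\le T_0+1/T$.\qed

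\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Put $T_1=T_0-1/T$ and $T_2=T_0-2/T$. Then $T-T_2\le C\log L/T$ and $\Phi(-T_2)\le C\delta L^{14}$.

\medskip\noindent\textbf{Part (i).} By~\eqref{eq:second}, the integral is at most $C\eta L^{15}\delta+C\delta(T-T_2)/T\le C\beta^2$.

\medskip\noindent\textbf{Part (ii).} We treat the right tail, as the left tail is handled in the same way. We have $(Q(\Phi(t))-t)^2=2\int|s-t|\,ds$, where $s$ ranges strictly between $t$ and $Q(\Phi(t))$. For such $s$, the point $t$ lies between $s$ and $b(s):=\Phi^{-1}(F(s))\in[-\infty,\infty]$. If $t\ge T_1$ and $\Omega_2$ holds, then also $s\ge T_1-4\ell\ge T_2$. By Fubini's theorem, on $\Omega_2$,
\[
\int_{T_1}^\infty(Q(\Phi(t))-t)^2\varphi(t)\,dt\le2\int_{T_2}^\infty V(s)\,ds,\qquad V(s):=\int_{\substack{t\ge T_1\\ t\text{ between }s\text{ and }b(s)}}|t-s|\varphi(t)\,dt .
\]
Let $e=|F(s)-\Phi(s)|$, and suppose that $b=b(s)>s$. Log-concavity of $\varphi$ gives $\int_t^b\varphi\le e\,\varphi(t)/\varphi(s)$ for $t\in[s,b]$. Integrating in $t$ gives $\int_s^b(t-s)\varphi(t)dt\le e^2/\varphi(s)$. The case $b<s$ follows by reflection. Hence $V\le(F-\Phi)^2/\varphi$, and part (i) bounds $\E\int_{T_2}^TV$.

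For $s\ge T$, considering the cases $b<s$ and $b>s$ gives $V(s)\le(s-T_1)(1-F(s))+\varphi(s)/s^2$. Since $\E(1-F(s))\le\Phi(-s)\le\varphi(s)/s$,
\[
\E\int_T^\infty V(s)\,ds\le C\Big(T-T_1+\frac1T\Big)\frac{\delta}{T^2}\le C\beta^2 .
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:lc}}
Let $X$ be centered, isotropic and log-concave, let $v$ be a unit vector, and let $s\ge0$. The Gu\'edon--Milman inequality~\cite[Theorem 1.1]{guedon} and the exponential tail bound for log-concave marginals state that
\begin{equation}\label{eq:lc}
\PP\big(|\|X\|-\sqrt d|\ge s\sqrt d\big)\le Ce^{-c\sqrt d\min(s^3,s)},\qquad\PP(|\ip Xv|\ge s)\le Ce^{-cs}.
\end{equation}
Let $b=\sqrt{(1-3\eta/4)/d}$. We have $\pi(X)=bX$ unless $|\|X\|-\sqrt d|\ge\eta\sqrt d/10$, an event of probability at most $Ce^{-cd^{1/8}}$. Since $\E\|bX\|^4\le C$, the laws of $\pi(X)$ and $bX$ are within $Ce^{-cd^{1/8}}$ in $W_2$. Therefore
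\[
S(\pi_\sharp\mu,\pi_\sharp\nu)=\sqrt{1-3\eta/4}\;SW_2(\mu,\nu)+\cO(e^{-cd^{1/8}}).
\]
Also by~\eqref{eq:lc}, $\PP(|\ip{\hat X}v|>\eta)\le Ce^{-cd^{3/8}}$. So Theorem~\ref{thm:main}(ii) applies with $L=d^{1/128}$ and $a=\eta/2$. It remains to note that $L\sqrt\eta=d^{-7/128}\le d^{-1/20}$.\qed

\subsection{Proof of Theorem~\ref{thm:cloud}}
By homogeneity, take $R=1$. Put $\delta=1/n$, $L=\log n$, $T=\sqrt{2L}$ and $\eta=L^{-16}$. Then $|\ip{\hat z_i}{\hat z_j}|\le\eta$ for $i\ne j$, so both measures satisfy (a). By Theorem~\ref{thm:main}(i), it suffices to prove that $\cE_T\ge c/n$ and $\cE_T=\widehat\cE(\Gamma)+\cO(1/(nL))$.

\medskip\noindent\textbf{A lower bound on $\cE_T$:} By~\eqref{eq:chaos}, $\cE_T$ is the sum over $k\ge0$ of the non-negative terms
\[
\frac1{n^2}\int_{-T}^T\sum_{i,j}s_is_j\,c_k\Big(\frac t{\|z_i\|}\Big)c_k\Big(\frac t{\|z_j\|}\Big)\ip{\hat z_i}{\hat z_j}^k\frac{dt}{\varphi(t)}.
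\]
Let $L/4\le k\le L/2$. Then $2n\eta^k\le1/2$, so all eigenvalues of the matrix $(\ip{\hat z_i}{\hat z_j}^k)$ are at least $1/2$. Since $\int s^2h_{k-1}^2\varphi=2k-1\le T^2/2$, a change of variables and Markov's inequality give
\[
\int_{-T}^Tc_k\Big(\frac t{\|z_i\|}\Big)^2\frac{dt}{\varphi(t)}\ge\frac1{2k}\int_{-T}^Th_{k-1}^2\varphi\ge\frac1{4k}.
\]
The $k$-th term is thus at least $1/(4kn)$. Summing over these $k$ gives $\cE_T\ge c/n$.

\medskip\noindent\textbf{Evaluating $\cE_T$:} Let $a_i=1-\|z_i\|^2$. Both $\cE_T$ and the expression for $\Lambda_{ij}$, with $\rho_{ij}=\ip{z_i}{z_j}$, are continuous in the points. We may therefore shrink the points slightly and assume $0<a_i\le\eta$. By Proposition~\ref{prop:energy}(ii) and~\eqref{eq:joint}, for $i\ne j$,
\[
\Delta_T(z_i,z_j)=\Lambda_{ij}-\tfrac12\log(a_ia_j)-I_i-I_j+\cO(\delta/L),\qquad I_i:=\int_T^\infty\frac{\Phi(-t/\|z_i\|)}{\varphi(t)}\,dt .
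\]
We use $\Phi(-s)=s^{-1}\varphi(s)(1+\cO(s^{-2}))$ and $\int_v^\infty e^{-s}s^{-1}ds=-\gamma_{\rm E}-\log v+\cO(v)$. They give
\[
I_i=\frac{\|z_i\|}2\int_{a_iL/(1-a_i)}^\infty\frac{e^{-s}}s\,ds+\cO(1/L)=-\tfrac12\big(\gamma_{\rm E}+\log(a_iL)\big)-e_i,\qquad|e_i|\le C/L.
\]
Hence $\Delta_T(z_i,z_j)=\Lambda_{ij}+\gamma_{\rm E}+\log L+e_i+e_j+\cO(\delta/L)$. Insert this into $\cE_T=-n^{-2}\sum_{i\ne j}s_is_j\Delta_T(z_i,z_j)$. Since $\sum_{j\ne i}s_is_j=-1$ for each $i$, the constant contributes $2(\gamma_{\rm E}+\log L)/n$. For the same reason, the terms $e_i+e_j$ contribute only $\cO(1/(nL))$.\qed

\subsection{Proof of Theorem~\ref{thm:sphere}}
Part (i) is Theorem~\ref{thm:main}(i) with $\eta=0$ and $\delta=\lambda$, combined with Proposition~\ref{prop:energy}(iii).

For (ii), choose $\lambda_\varepsilon>0$ so that the error in (i) is at most $\varepsilon\sqrt\lambda/2$ whenever $\lambda\le\lambda_\varepsilon$. In that case, evaluate the $\cO(n^2)$ one-dimensional integrals defining the kernel to accuracy $\varepsilon^2\lambda/16$. Since $\lambda\ge1/d$, this takes polynomial time.

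If $\lambda>\lambda_\varepsilon$, the constant accuracy $\varepsilon\sqrt{\lambda_\varepsilon}$ is enough. Let $P$ be the projection onto the top $\min(k,d)$ eigenvectors of $\int xx^\top d(\mu+\nu)$. The remaining eigenvalues are at most $2/k$. Condition on $y=P\theta$, and apply Lemma~\ref{lem:mix} below with $m(x)=\ip yx$ and $v(x)=x-Px$. Its parameter $M$ has expectation at most $2$, so
\[
\Big|S(\mu,\nu)-\big(\E\,W_2^2(\bar\mu_y,\bar\nu_y)\big)^{1/2}\Big|\le Ck^{-1/9},\qquad\bar\mu_y:=\int\mathcal N\big(\ip yx,\|x-Px\|^2\big)d\mu(x).
\]
Choose $k$ depending only on $\varepsilon$. The function $y\mapsto W_2(\bar\mu_y,\bar\nu_y)$ is $2$-Lipschitz and at most $2$ at the origin. Its Gaussian second moment can thus be approximated on a grid whose size depends only on $\varepsilon$. Each grid value is a one-dimensional distance between two mixtures of $n$ Gaussians. It is computed to constant accuracy by replacing each Gaussian with a constant number of atoms and sorting.\qed

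\medskip\noindent
The last lemma is a coarse conditional central limit theorem in the spirit of~\cite{sudakov,reeves}.

\begin{lemma}\label{lem:mix}
Let $Y(x)=m(x)+\ip\theta{v(x)}$, where $\|v\|\le1$, $\|\int vv^\top d\mu\|_{\rm op}\le\lambda$ and $1+\|m\|_{L^2(\mu)}\le M$. Let $\bar\mu=\int\mathcal N(m(x),\|v(x)\|^2)d\mu(x)$. Then $\E\,W_2^2(Y_\sharp\mu,\bar\mu)\le C(\lambda M)^{2/9}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Coupling the two measures through the same $x$ gives $\E\,W_4^4\le C$. We may therefore assume $b:=(\lambda M)^{1/3}\in(0,1]$. Let $G(t)=\int\Phi((t-Y)/b)\,d\mu$, and let $f=\E G'$ be the density of $\bar\mu*\mathcal N(0,b^2)$. We have $\|\nabla_\theta G(t)\|^2\le\lambda G'(t)/b$, so the Poincar\'e inequality gives $\Var G(t)\le\lambda f(t)/b$. Cauchy--Schwarz with the weight $M^2+t^2$ gives $\int\sqrt f\le C\sqrt M$. Hence
\[
\E\,W_1(Y_\sharp\mu,\bar\mu)\le2b+\int\sqrt{\Var G(t)}\,dt\le Cb.
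\]
H\"older's inequality for the difference of the quantile functions gives $\E\,W_2^2\le(\E\,W_1)^{2/3}(\E\,W_4^4)^{1/3}\le Cb^{2/3}$.
\end{proof}

\section{Circular Defining Function}\label{app:circ}
\begin{definition}[Circular defining function]
For $\tau>0$ and $\vartheta\in\R^d$, let $g_{\sf circular}(x,\vartheta)=\|x-\tau\vartheta\|$.
\end{definition}
\noindent
The obstacle noted in~\cite{le} is that this function is not linear in $\vartheta$. For each $\vartheta$, however, it is a monotone function of a projection shifted by a term that depends on $\|x\|$. Monotone maps preserve optimal couplings on the line. Put
\[
m(x)=\frac{\sqrt d\,(1-\|x\|^2)}{2\tau},\qquad\bar\mu=\int\mathcal N(m(x),\|x\|^2)\,d\mu(x),\qquad c_\tau=\frac{\tau}{\sqrt{d(1+\tau^2)}},
\]
and write $S_{\sf circ}=c_\tau^{-1}\,\mathsf{circular}\text{-}GSW_2(\mu,\nu)$.

\begin{theorem}\label{thm:circ}
Let $d$ be large, and let $\mu,\nu$ be supported in $\{1-\eta\le\|x\|^2\le1\}$ with $\eta\le1/4$. Let $\lambda$ be as in~\eqref{eq:lambda} and $M=1+\eta\sqrt d/\tau$.
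\begin{itemize}
\item[(i)] If $\lambda M\le1$, then $S_{\sf circ}=(1+\cO(\eta+d^{-1/4}))\,W_2(\bar\mu,\bar\nu)+\cO((\lambda M)^{1/9})$.
\item[(ii)] If $\eta=0$, then $S_{\sf circ}=(1+\cO(d^{-1/4}))\,S(\mu,\nu)+\cO(e^{-c\sqrt d})$ for every $\tau>0$.
\end{itemize}
\end{theorem}
\noindent
Part (i) reduces the circular distance to one deterministic transport problem on the line. Part (ii) transfers the finer approximations of Section~\ref{sec:linear} to spherical data.

\begin{proof}[Proof of Theorem~\ref{thm:circ}]
Let $\vartheta=\theta/\sqrt d$, $g=g_{\sf circular}(\cdot,\vartheta)$ and $Y(x)=m(x)+\ip\theta x$. Then
\[
g(x)^2=1+\frac{\tau^2\|\theta\|^2}{d}-\frac{2\tau}{\sqrt d}Y(x),\qquad|g(x)-g(y)|\,(g(x)+g(y))=\frac{2\tau}{\sqrt d}|Y(x)-Y(y)|.
\]
Given $\theta$, couple $X\sim\mu$ and $X'\sim\nu$ so that $Y(X)$ and $Y(X')$ are monotonically coupled. This coupling is optimal for both $Y$ and $g$. Let $\mathcal A$ be the event that $|\|\theta\|^2/d-1|\le d^{-1/4}$ and $|\ip\theta X|,|\ip\theta{X'}|\le d^{1/4}$. Each of $X$ and $X'$ is independent of $\theta$, so $\PP(\mathcal A^c)\le Ce^{-c\sqrt d}$.

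On $\mathcal A$, both $g(X)^2$ and $g(X')^2$ are within $(\eta+d^{-1/4}\cdot2)(1+\tau^2)$ of $1+\tau^2$. Hence
\[
c_\tau^{-1}|g(X)-g(X')|=(1+\cO(\eta+d^{-1/4}))\,|Y(X)-Y(X')|.
\]
We always have $|g(X)-g(X')|\le\min\{2,\ \eta+2\tau\|\theta\|/\sqrt d\}$. Use the first bound when $\tau\ge1$ and the second when $\tau<1$. This shows that $c_\tau^{-1}|g(X)-g(X')|\le C(M+\sqrt d+\|\theta\|)$, and $|Y(X)-Y(X')|$ obeys the same bound. By Cauchy--Schwarz on $\mathcal A^c$,
\[
S_{\sf circ}=(1+\cO(\eta+d^{-1/4}))\big(\E\,W_2^2(Y_\sharp\mu,Y_\sharp\nu)\big)^{1/2}+\cO(Me^{-c\sqrt d}).
\]
If $\eta=0$, then $m=0$ and $M=1$, which proves (ii). For (i), apply Lemma~\ref{lem:mix} with $v(x)=x$. Since $\lambda\ge1/(2d)$ and $M\le1/\lambda$, the term $Me^{-c\sqrt d}$ is $\cO((\lambda M)^{1/9})$.
\end{proof}

\end{document}
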